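# Reachability in Component-based Systems with Recursive Architectures Is Decidable Exactly for Layered Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Iosif and Sifakis specify unbounded families of component-based systems in an inductive resource logic. For each *signature*, that is, each choice of component types, ports and interaction types, they pose two problems: can given local states be reached simultaneously, and can a deadlock be reached? They prove both undecidable for one signature with ten interaction types. We classify all signatures.

Reachability is decidable if and only if the signature is *layered*: every component type has one service port, and its other ports synchronize only with service ports of lower types. In that case, reachability has witnesses whose length is bounded independently of the architecture. For tight specifications, deadlock is decidable if and only if every component type has at most one synchronizing port. For tight specifications of bounded degree, it is decidable if and only if the signature is layered. Both criteria are checkable in polynomial time, and each undecidable case is witnessed by a fixed specification. In particular, reachability is undecidable on unidirectional rings with a leader and unboundedly many valueless tokens, even if tokens are conserved and a station holds at most two.

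**Keywords:** Resource Logic, Component-based Distributed Systems, Parameterized Verification, Decidability

## 1. Introduction

In a component-based design, the vocabulary of coordination is chosen first. The designer declares the types of components, their ports, and the combinations of ports that may fire together. This vocabulary is the *signature*. The state machines inside the components, and the pattern in which components are wired, come later.

Bozga, Iosif and Sifakis [1] describe such patterns by inductive definitions in a Configuration Logic (CL). They state their verification problems relative to a fixed signature, and exhibit one signature over which a chain of components simulates a Post-Turing machine. They then develop a sound but incomplete method based on structural invariants. This leaves a basic question: for which signatures is incompleteness unavoidable?

Their simulation sends commands between neighbors, using one interaction type per command. Since an interaction carries no data, one might expect decidability when neighbors share a single interaction. Classical results point the same way: a ring with one token is decidable if the token has no value, and undecidable if it carries a bit [2, 3]. We show that the boundary lies elsewhere. What matters is whether a component can wait for another one, which waits for a third, and so on without bound.

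### 1.1. Running Example

Consider clients with a port $\mathit{req}$, servers with a port $\mathit{serve}$, and proxies with ports $\mathit{accept}$ and $\mathit{forward}$. We compare three signatures.

- $\Sigma_1$ has the single interaction type $(\mathit{req},\mathit{serve})$.
- $\Sigma_2$ adds $(\mathit{req},\mathit{accept})$ and $(\mathit{forward},\mathit{serve})$.
- $\Sigma_3$ further adds $(\mathit{forward},\mathit{accept})$, so that a proxy may use another proxy.

For tight specifications, reachability and deadlock are both decidable over $\Sigma_1$. Over $\Sigma_2$, only reachability is decidable. Over $\Sigma_3$, neither is.

The last interaction type suffices for undecidability on its own. Up to renaming, it is the *token signature* $\Sigma_{\mathrm{tok}}$ of the running example in [1]. This signature has one component type, with ports $\mathit{in}$ and $\mathit{out}$, and one interaction type $\mathsf T=(\mathit{out},\mathit{in})$.

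### 1.2. Contributions of this Work

Our main result, Theorem 1, is the classification below. A signature is *flat* if each component type has at most one port that synchronizes with other components. *Layered* signatures are defined in §3. The reachability column covers all CL sentences. The deadlock columns concern *tight* sentences, which include those handled by the method of [1].

| Signature | Reachability | Deadlock | Deadlock, bounded degree |
|---|---|---|---|
| flat | decidable | decidable | decidable |
| layered, not flat | decidable | undecidable | decidable |
| not layered | undecidable | undecidable | undecidable |

The proof has three parts.

1. **Short witnesses.** Over a layered signature, any reachable combination of states of $k$ components is reachable within a computable number of steps that does not depend on the architecture (Theorem 2). No bound on degree or treewidth is assumed.

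2. **Exact verification conditions.** For tight sentences over a layered signature, in which each component calls through boundedly many interactions, the reachable markings are definable in monadic second order logic (Theorem 3).

3. **Computation without data.** Reachability over $\Sigma_{\mathrm{tok}}$ is undecidable for a fixed family of rings with a leader (Theorem 4). The stations enforce global conditions using only the fact that an execution has no cyclic dependency. We also reduce the ten interaction types of the undecidability theorem of [1] to one (Theorem 5), and show that deadlock is undecidable for every signature that is not flat (Theorem 6).

Section 2 recalls the model and Section 3 states the classification. Sections 4 and 5 prove the positive and negative results. Section 6 discusses earlier work and Section 7 lists what remains open.

## 2. Component-based Systems

### 2.1. Definitions

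We use the model of [1]. A *signature* $\Sigma$ has finitely many *component types* and *interaction types*. Each component type owns a finite set of *ports*, and these sets are disjoint. We assume that they are nonempty, adding an unused port if necessary. Each interaction type has a nonempty tuple of ports, whose length is its *arity*.

A *behavior map* $\beta$ gives each component type a finite nondeterministic automaton, with transitions labeled by the ports of that type. Different types have disjoint sets of states.

An *architecture* is a finite set of typed components together with a set of *interactions*. An interaction consists of an interaction type, with ports $(p_1,\dots,p_n)$, and distinct components $(c_1,\dots,c_n)$ such that the type of $c_j$ owns $p_j$. We say that $c_j$ *takes part* in the interaction through $p_j$. The *degree* of a component is the number of interactions in which it takes part.

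A *marking* assigns a state to each component. A *step* chooses an interaction and makes every participant $c_j$ take a $p_j$-transition. A *deadlock* is a marking that allows no step.

A *configuration* is an architecture with a marking. A configuration *contains* a configuration $K$ if the components of $K$ can be mapped injectively into it, preserving types, states and interactions. Every run of $K$ is then a run of the larger configuration.

### 2.2. The Configuration Logic

The formulas of CL are

$$\phi ::= \mathsf{emp}\mid \mathsf C(x)\mid \mathsf C^q(x)\mid \mathsf I(x_1,\dots,x_n)\mid \mathcal A(x_1,\dots,x_n)\mid \phi*\phi\mid \exists x.\,\phi ,$$

where $\mathsf C$ is a component type, $q$ is a state, $\mathsf I$ is an interaction type and $\mathcal A$ is a predicate. A *sentence* always comes with a finite set of rules $\mathcal A(\mathbf x)\leftarrow\phi$ defining its predicates.

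A *rewriting tree* is a finite ordered tree that records a complete unfolding of a sentence. An *occurrence* is a node together with a variable of its rule. Let $\sim$ be the least equivalence on occurrences that relates actual parameters to the corresponding formal ones.

By [1, Lemma 1], the models of a sentence are obtained as follows. Choose a rewriting tree and assign an index to each $\sim$-class. No two component atoms of the same type, and no two interaction atoms of the same type, may receive the same tuple of indices. Each component atom yields a component, identified by its type and index, in the specified state or in any state if none is specified. Interaction atoms yield interactions. Those that refer to an absent component, or to the same component twice, cannot fire, and we discard them.

We call a sentence *tight* if, in every rewriting tree:

- each $\sim$-class is the argument of exactly one component atom, and this atom specifies a state;
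- wherever the class occurs in an interaction atom, the type of its component atom owns the corresponding port.

The syntactic conditions used by the method of [1], namely its tightness condition and its Assumption 2, imply this property. A rewriting tree of a tight sentence has at most one model, up to renaming of components. It has one exactly when no two interaction atoms coincide modulo $\sim$.

A sentence has *bounded degree* if one constant bounds the degrees in all its models.

We use monadic second order logic (MSO) over finite ordered trees, whose satisfiability problem is decidable [4]. It defines the set of rewriting trees of a sentence. It also defines transitive closures of definable relations, hence $\sim$, and cardinalities of sets modulo a constant.

**Lemma 1.** *Given a sentence $\phi$ and a configuration $K$, one can decide whether some model of $\phi$ contains $K$.*

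*Proof.* In a rewriting tree, choose distinct atoms for the components and interactions of $K$, with matching types and compatible states. Let $\approx$ be the least equivalence containing $\sim$ that identifies each argument of a chosen interaction atom with the argument of the component atom prescribed by $K$.

Some model realizes this choice if and only if no two atoms of the tree have the same type and $\approx$-equivalent arguments. The condition is necessary because the indices of such a model are constant on $\approx$-classes. It is sufficient because different classes can be given different indices. The existence of a tree and a choice satisfying the condition is an MSO satisfiability question. ∎

## 3. Decision Problems

For a fixed signature $\Sigma$, the following problems are defined in [1].

- $\mathit{Reach}(\Sigma)$: given a sentence $\phi$, a behavior map $\beta$ and states $q_1,\dots,q_k$, can some model of $\phi$ reach a marking in which $k$ distinct components are in states $q_1,\dots,q_k$?
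- $\mathit{Deadlock}(\Sigma)$: given $\phi$ and $\beta$, can some model of $\phi$ reach a deadlock?

**Definition 1.** A port is *synchronizing* if it occurs in an interaction type of arity at least two. A signature is *flat* if every component type has at most one synchronizing port.

**Definition 2.** A *layering* of a signature numbers its component types by *ranks* $1,\dots,h$ and chooses one *service port* for each type. The remaining ports are *call ports*. We require that, whenever a position of an interaction type carries a call port of a type of rank $\rho$, every other position carries the service port of a type of rank below $\rho$. A signature is *layered* if it has a layering.

Under a layering, at most one component takes part in a given interaction through a call port. We call it the *caller*. Interactions between service ports are unrestricted and have no caller. Every flat signature is layered, by choosing its synchronizing ports as service ports.

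**Example 1** (contd. from §1.1)**.** The signature $\Sigma_1$ is flat. The signature $\Sigma_2$ is not flat, but it has a layering in which servers rank below proxies and $\mathit{forward}$ is the only call port. ■

**Theorem 1.** *For every signature $\Sigma$, the following hold.*

1. *$\mathit{Reach}(\Sigma)$ is decidable if and only if $\Sigma$ is layered.*
2. *$\mathit{Deadlock}(\Sigma)$, restricted to tight sentences, is decidable if and only if $\Sigma$ is flat.*
3. *$\mathit{Deadlock}(\Sigma)$, restricted to tight sentences of bounded degree, is decidable if and only if $\Sigma$ is layered.*

*In each undecidable case, the problem is undecidable for one tight sentence that depends only on $\Sigma$. In points 1 and 3 this sentence has bounded degree, and in point 1 a single target state suffices.*

The proof is completed in §5.4. We first identify the obstruction to layering.

An *alternating cycle* is a sequence of ports $a_1,b_1,\dots,a_\ell,b_\ell$, with $\ell\ge1$ and subscripts taken modulo $\ell$, such that for every $j$:

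- $a_j$ and $b_j$ are different ports of the same component type;
- $b_j$ and $a_{j+1}$ occur at two different positions of some interaction type.

For instance, $\mathit{accept},\mathit{forward}$ is an alternating cycle of $\Sigma_3$.

**Lemma 2.** *A signature is layered if and only if it has no alternating cycle. This can be checked in polynomial time.*

*Proof.* Suppose that there are both a layering and an alternating cycle. One of $a_1,b_1$ is a call port, and by reversing the cycle we may assume it is $b_1$. If $b_j$ is a call port, then $a_{j+1}$ is the service port of a type of lower rank, so $b_{j+1}$ is a call port of that type. The ranks thus decrease forever, which is impossible.

For the converse, let $L$ initially contain all ports. Repeatedly remove a port $p$ from $L$ by one of the following rules.

- If no other port of its type is in $L$, declare $p$ the service port and give the type the next unused rank.
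- Otherwise, if no interaction type has $p$ at one position and a port of $L$ at another, declare $p$ a call port.

Suppose that $L$ becomes empty. Let a call port $p$ and a port $p'$ occur at different positions of an interaction type. Then $p'$ was removed before $p$. At that time $p$ was in $L$, so $p'$ was removed by the first rule. Hence $p'$ is a service port, and its type was ranked before that of $p$. We have obtained a layering.

Suppose instead that the process stops with $L\neq\emptyset$. Every $a\in L$ has a different port $b\in L$ of the same type. This $b$ occurs in an interaction type with some $a'\in L$ at another position. Iterating $a\mapsto a'$ yields an alternating cycle. ∎

## 4. Verification for Layered Signatures

Throughout this section, $\Sigma$ has a fixed layering with $h$ ranks, and $r\ge1$ bounds its arities. The rank of a component is that of its type. A transition is a *service transition* or a *call transition*, according to its port.

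### 4.1. Plans

We first show that the order of interactions can be ignored.

**Definition 3.** A *plan* from a marking $m$ to a marking $m'$ consists of a finite set $X$ of *events*, each labeled by an interaction, and a path $\pi_c$ from $m(c)$ to $m'(c)$ for every component $c$. For each port $p$ of $c$, the number of $p$-transitions on $\pi_c$ must equal the number of events in which $c$ takes part through $p$. We say that $\pi_c$ *matches* $X$.

**Lemma 3.** *There is a run of length $n$ from $m$ to $m'$ if and only if there is a plan from $m$ to $m'$ with $n$ events.*

*Proof.* Every run yields a plan. For the converse, we use induction on $n$. It suffices to find, when $X\neq\emptyset$, an event that can fire using the first transitions of its participants' paths.

Suppose that some path $\pi_c$ starts with a call port $p$, and choose such a $c$ of least rank. Take an event in which $c$ takes part through $p$. Its other participants have lower rank, take part through their service ports, and have nonempty paths. By the choice of $c$, these paths start with service transitions. The event can fire.

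Otherwise, every nonempty path starts with a service transition. Choose $c$ of greatest rank with a nonempty path, and an event in which $c$ takes part through its service port. This event has no caller, since a caller would have greater rank and a nonempty path. It can therefore fire. ∎

### 4.2. Short Witnesses

**Theorem 2.** *Let $\Sigma$ be layered. From $s$ and $k$ one can compute a number $B$ with the following property. Consider any architecture, any behavior map with at most $s$ states per type, and any set $Z$ of at most $k$ components. If $m'$ is reachable from $m$, then some marking that agrees with $m'$ on $Z$ is reachable from $m$ in at most $B$ steps.*

The difficulty is that deleting one event changes the paths of components in lower layers, which are shared and may belong to $Z$. We therefore keep many candidate deletions at once. By the sunflower lemma, we can arrange that an affected component is affected either by all candidates or by just one. In the first case we delete cycles from its path. In the second we stop its path early.

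Among the plans from $m$ to markings that agree with $m'$ on $Z$, fix a plan $(X,(\pi_c)_c)$ with the fewest events. For each $c$, fix a port-preserving bijection between the transition occurrences of $\pi_c$ and the events in which $c$ takes part. A *call stretch* is a factor of some $\pi_c$ consisting of call transitions.

**Definition 4.** For $0\le\rho\le h$, a *$\rho$-family* of size $n$ and width $w$ consists of disjoint nonempty sets $Y_1,\dots,Y_n\subseteq X$, each with at most $w$ events, such that:

- **(F1)** no event of these sets has a caller of rank at most $\rho$;
- **(F2)** for every $J\subseteq\{1,\dots,n\}$, every component $c$ of rank above $\rho$ has a path from $m(c)$ that matches $X\setminus\bigcup_{j\in J}Y_j$ and, if $c\in Z$, ends in $m'(c)$.

Discarding members, or replacing several members by their union, preserves (F1) and (F2). By minimality of the plan, there is no $0$-family of size one.

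We use the sunflower lemma [5] in the following form. From $t$ and $n$ one can compute $N$ such that every sequence of $N$ sets of size at most $t$ has a subsequence of length $n$ whose pairwise intersections are all equal. Repeated sets are allowed, since $n$ equal sets form such a subsequence.

**Lemma 4.** *Let $1\le\rho\le h$, and suppose that the call stretches of components of rank $\rho$ have length at most $b$. From $r,s,k,w,n'$ one can compute $n$ such that, if there is a $\rho$-family of size $n$ and width $w$, then there is a $(\rho-1)$-family of size $n'$ and width $w\,s!\,(1+rb)$.*

*Proof.* Let $C_j$ be the set of components of rank $\rho$ that take part in $Y_j$. It has at most $wr$ elements. By (F1), they take part through their service ports.

Put $n_1=s(s+1)\,n'\,w\,s!$. We choose $n$ large enough for $n_1$ members to survive the following three selections.

1. By the sunflower lemma, arrange that $C_i\cap C_j=K$ for one set $K$ and all $i\neq j$.
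2. Discard the at most $k$ members for which $C_j\setminus K$ meets $Z$.
3. By the pigeonhole principle, arrange that each $c\in K$ takes part in the same number $u_c\in\{1,\dots,w\}$ of events of every member.

Let $c\in K$. Its path has at least $n_1$ service transitions. Among any $s+1$ consecutive service transitions, two end in the same state. Hence $\pi_c$ has $n_1/(s+1)$ disjoint factors that are cycles. Each consists of between $1$ and $s$ service transitions, each preceded by a possibly empty call stretch. At least $n'\,w\,s!$ of these cycles have the same number $v_c$ of service transitions.

Take $n'\,s!$ members and merge them into $n'$ groups of $s!$ members. We reserve parts of the paths of rank $\rho$ for each group.

- A component $c\in K$ takes part in $u_c\,s!$ events of the group. Reserve $u_c\,s!/v_c$ cycles with $v_c$ service transitions each, using different cycles for different groups.
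- Let $c\notin K$ have rank $\rho$ and take part in $u\ge1$ events of the group. Then $c\notin Z$, and $c$ takes part in no other group. Reserve the suffix of $\pi_c$ that starts with its $u$-th last service transition.

In both cases, the number of reserved service transitions equals the number of events of the group in which $c$ takes part. Now add to each group the events corresponding to its reserved call transitions.

An added event has a unique caller, of rank $\rho$. By (F1) it belonged to no member, so the enlarged groups are disjoint. They satisfy (F1) for $\rho-1$.

The other participants of an added event have rank below $\rho$. Thus (F2) still holds for ranks above $\rho$. For a component of rank $\rho$ and any set of groups, delete the parts of its path reserved for those groups. The result is a path that matches the remaining events. If the component is in $Z$, only cycles were deleted, so its final state is unchanged. This proves (F2) for $\rho-1$.

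Finally, each group initially had at most $w\,s!$ events. At most $r\,w\,s!$ service transitions were reserved for it, each with at most $b$ call transitions. This gives the stated width. ∎

*Proof of Theorem 2.* In this proof, *bounded* means bounded by a number computable from $\Sigma$, $s$ and $k$.

The width in Lemma 4 does not depend on $n'$. We can therefore iterate the lemma down to a $0$-family of size one, computing all widths first and the required sizes afterwards. Since no such family exists, we obtain:

> (∗) If the call stretches at ranks $1,\dots,\rho$ have bounded length, then $\rho$-families of bounded width have bounded size.

We bound the call stretches at rank $\rho$ by induction on $\rho$. A call stretch of length $ns$ contains $n$ disjoint nonempty cycles, each of length at most $s$. The corresponding sets of events form a $(\rho-1)$-family of width $s$, because all their other participants have rank below $\rho$. By (∗), $n$ is bounded. Let $b$ be the resulting bound on all call stretches.

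The events without a caller, taken as singletons, form an $h$-family. So their number is bounded.

Next, consider the components of rank $\rho$ outside $Z$ whose path ends with a call transition. The events of these last transitions, taken as singletons, form a $(\rho-1)$-family. Hence boundedly many paths end with a call transition. Let $M$ bound both the number of these paths and the number of events without a caller.

Let $x_\rho$ count the events that have no caller or a caller of rank above $\rho$. Then $x_h\le M$. The paths of rank $\rho$ contain at most $r x_\rho$ service transitions in total. Each maximal nonempty call stretch either precedes a service transition or ends a path. Therefore

$$x_{\rho-1}\le x_\rho+b\,(r x_\rho+M).$$

It follows that $|X|=x_0$ is bounded. Lemma 3 turns the plan into a run of that length. ∎

**Corollary 1.** *If $\Sigma$ is layered, then $\mathit{Reach}(\Sigma)$ is decidable.*

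*Proof.* A run of at most $B$ steps, together with the $k$ target components, involves at most $rB+k$ components. Enumerate the configurations of at most that size, and keep those from which the target states are reachable. By Theorem 2, an arbitrary configuration can reach the target states if and only if it contains one of those kept. Lemma 1 decides whether some model does. ∎

The same algorithm works for any class of configurations for which containment of a given configuration is decidable. It also gives a certificate of safety: the configurations that contain none of those kept form an inductive invariant.

### 4.3. Exact Verification Conditions

A deadlock constrains all components, so Theorem 2 does not apply to it. We need a further hypothesis. The *fan-out* of a component is the number of interactions of which it is the caller.

**Theorem 3.** *Let $\Sigma$ be layered, and let $\phi$ be a tight sentence whose models have bounded fan-out. From $\phi$ and $\beta$ one can compute an MSO formula that defines, on each rewriting tree having a model, the markings reachable in that model. In particular, one can decide whether some model reaches a deadlock.*

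*Proof.* For each $d$, it is an MSO question whether all fan-outs are at most $d$. We can thus find such a $d$.

Write $x\equiv_N y$ if $x=y$, or if $x,y\ge N$ and $x\equiv y \pmod N$. This is a congruence of finite index on $(\mathbb N,+)$. If $N$ divides $N'$, then $\equiv_{N'}$ refines $\equiv_N$.

We define numbers $N_1,\dots,N_{h+1}$, starting with $N_1=1$. Suppose that $N_\rho$ is defined, and let $q,q'$ be states of the type of rank $\rho$. Let $\gamma$ be a list of at most $d$ pairs $(p_j,\kappa_j)$, where $p_j$ is a call port of that type and $\kappa_j$ is a class of $\equiv_{N_\rho}$.

Let $S(q,q',\gamma)$ be the set of all $n$ for which there are numbers $n_j\in\kappa_j$ and a path from $q$ to $q'$ having:

- exactly $n$ service transitions;
- exactly $\sum_{j:\,p_j=p}n_j$ transitions labeled $p$, for each call port $p$.

By Parikh's theorem [6], the vectors of letter counts of a regular language form an effectively semilinear set. So $S(q,q',\gamma)$ is effectively definable in Presburger arithmetic, and hence ultimately periodic. There are finitely many such sets. Choose a multiple $N_{\rho+1}$ of $N_\rho$ such that each is a union of classes of $\equiv_{N_{\rho+1}}$.

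A *labeling* gives each interaction a class of $\equiv_{N_\rho}$ if its caller has rank $\rho$, and a class of $\equiv_{N_{h+1}}$ if it has no caller.

Let $c$ have rank $\rho$. The labels of the interactions called by $c$ form a list $\gamma_c$. The interactions at the service port of $c$ have no caller or a caller of higher rank. The sum of their labels therefore determines a class of $\equiv_{N_{\rho+1}}$. Call the labeling *valid* for $(m,m')$ if, for every $c$, this class is included in $S(m(c),m'(c),\gamma_c)$.

A run from $m$ to $m'$ gives a valid labeling, by taking the class of the number of firings of each interaction.

Conversely, take a valid labeling. For each interaction without a caller, choose a number in its class. Then process the ranks in decreasing order. When we reach a component $c$, the numbers of all interactions at its service port are fixed, and their sum lies in $S(m(c),m'(c),\gamma_c)$. This provides a path for $c$, and numbers in the prescribed classes for the interactions that $c$ calls. No interaction has two callers, so these choices do not conflict. We obtain a plan, and hence a run by Lemma 3.

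On a rewriting tree, markings and labelings are tuples of sets of nodes. Validity only involves counting atoms up to a threshold and modulo a constant, so it is expressible in MSO. So is the property of being a deadlock. ∎

## 5. Undecidability Results

We call the components over $\Sigma_{\mathrm{tok}}$ *stations*, and abbreviate their ports by $\mathtt i$ and $\mathtt o$. Each $\mathtt o$ of a station fires together with an $\mathtt i$ of its successor.

A *two-counter machine* is a finite automaton whose transitions carry operations $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, for $j\in\{1,2\}$. The counters start at zero and cannot become negative. It is undecidable whether a given control state is reachable, and also whether it is reachable with both counters zero [7].

### 5.1. Simulation of Counter Machines by Token Rings

Consider the sentence $\mathit{Ring}()$ defined by

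$$\begin{aligned}
\mathit{Ring}()&\leftarrow \exists x\,y\,z.\ \mathit{Leader}(x)*\mathsf T(x,y)*\mathit{Row}(y,z)*\mathsf T(z,x)\\
\mathit{Row}(y,z)&\leftarrow \exists v.\ \mathit{Cell}(y)*\mathsf T(y,v)*\mathit{Relay}(v)*\mathsf T(v,z)*\mathit{Cell}(z)\\
\mathit{Row}(y,z)&\leftarrow \exists v\,y'.\ \mathit{Cell}(y)*\mathsf T(y,v)*\mathit{Relay}(v)*\mathsf T(v,y')*\mathit{Row}(y',z).
\end{aligned}$$

Each of $\mathit{Leader}$, $\mathit{Cell}$ and $\mathit{Relay}$ allocates one station in an initial state of its own. A model is a ring with one leader and $n\ge2$ cells, separated by $n-1$ relays.

A behavior has *capacity two* if each state can be assigned a number of tokens in $\{0,1,2\}$, which every $\mathtt i$ increases by one and every $\mathtt o$ decreases by one. The total number of tokens in the ring is then constant.

**Theorem 4.** *Reachability of a single state is undecidable for the fixed sentence $\mathit{Ring}()$, even for behaviors of capacity two.*

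The construction rests on *probes*. In a probe, every station executes the word assigned to it by one row of the table below. Each cell is *active* or *passive*, and the leader does or does not *check*. A dash marks an option that is not used.

| Probe | Passive cell | Active cell | Relay | Leader, checking | Leader, not checking | Condition |
|---|---|---|---|---|---|---|
| N | `ioio` | `iioo` | `ioio` | `oioi` | `ooii` | no cell is active |
| U | `ioioio` | `iioioo` | `ioioio` | `ooioii` | – | at most one cell is active |
| E | `iioo` | `ioio` | `oioi` | `oioi` | `ooii` | some cell is active |
| barrier | `io` | – | `io` | – | `oi` | |

All words in a row have the same length, and each has as many $\mathtt i$'s as $\mathtt o$'s.

**Lemma 5.** *On a ring with $n\ge2$ cells, all words of a probe can be executed to the end if and only if the leader does not check or the condition of the probe holds.*

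*Proof.* "⇒" Consider a complete execution in which the leader checks.

For N and U, consider the moment just after the first $\mathtt i$ of the leader. List the numbers of firings of the links, in ring order from the leader's outgoing link to its incoming link. The list is nonincreasing, because no prefix of the word of a cell or relay has more $\mathtt o$'s than $\mathtt i$'s.

For N, the list starts and ends with $1$. The word `iioo` has no prefix with exactly one $\mathtt i$ and one $\mathtt o$. So no cell is active.

For U, the list starts with $2$ and ends with $1$. The word `iioioo` has no nonempty proper prefix with equally many $\mathtt i$'s and $\mathtt o$'s. The list therefore decreases strictly at each active cell, and there is at most one such cell.

For E, suppose that all cells are passive. Consider the earliest step that is the second $\mathtt o$ of the leader or of a relay. That station has already performed an $\mathtt i$, so the preceding cell has performed an $\mathtt o$. Before that, the cell performed its second $\mathtt i$. This was the second $\mathtt o$ of the leader or of a relay, a contradiction.

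"⇐" Fire interactions for as long as possible, and suppose that some word is unfinished.

If a station waits on $\mathtt i$, then its predecessor has an $\mathtt o$ left, because their words agree on the total for their link. Since no step is possible, the predecessor also waits on $\mathtt i$. A symmetric argument applies to $\mathtt o$. Hence either all stations wait on $\mathtt o$, or all wait on $\mathtt i$ and each has an $\mathtt o$ left.

The *surplus* of a station is the number of $\mathtt i$'s it has performed minus the number of $\mathtt o$'s. The surpluses sum to zero.

If all stations wait on $\mathtt o$, every cell has surplus at least $1$, every relay at least $0$, and the leader at least $-1$. The sum is at least $n-1>0$, which is impossible.

So all stations wait on $\mathtt i$ with an $\mathtt o$ left. The leader's word is then neither `ooii` nor `oi`. Thus the leader checks, and the condition holds by hypothesis.

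- In N, the leader has surplus $-1$ and all other stations have surplus $0$.
- In U, the leader has surplus $-2$. The active cell, if any, has surplus at most $1$. All other stations have surplus $0$.
- In E, the leader and the $n-1$ relays each have surplus $-1$. Every cell has surplus at most $1$, and an active cell has surplus $0$.

In every case the sum is negative, which is impossible. ∎

*Proof of Theorem 4.* Fix a two-counter machine. Each cell has a color in $\{0,1,2\}$, initially $0$. The value of counter $j$ is the number of cells of color $j$. The leader stores the control state.

Every station proceeds in *rounds*. A round has six slots, one for each operation in a fixed order, followed by a barrier. At the start of a round, the leader selects a machine transition from its control state. At the end, it moves to the target of that transition.

- The slot of $\mathrm{zero}_j$ is one probe N. A cell is active exactly when it has color $j$. The leader checks exactly when it has selected $\mathrm{zero}_j$.
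- The slot of $\mathrm{inc}_j$ consists of the probes N, U, E. A cell of color $0$ may volunteer, in which case it is active in all three probes and takes color $j$. All other cells are passive. If the leader has selected $\mathrm{inc}_j$, it checks U and E only. Otherwise, it checks N and U only.
- The slot of $\mathrm{dec}_j$ is the same, except that volunteers change from color $j$ to color $0$.

These descriptions define finite automata. Between probes, let the leader hold two tokens, a relay one, and a cell none. Every word of the table keeps these numbers within $\{0,1,2\}$, so the behavior has capacity two.

The target is the state in which the leader is between rounds and stores the designated control state.

Suppose that the machine reaches that control state. Choose $n\ge2$ at least as large as the sum of the counters throughout its run. Simulate each transition by one round, with exactly one volunteer for a selected increment or decrement and none elsewhere. By Lemma 5, the probes can be completed one after another.

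Conversely, suppose that the leader reaches the target. Stations need not execute a probe at the same time. However, they follow the same sequence of probes, and all words of a probe have the same numbers of $\mathtt i$'s and $\mathtt o$'s. The letters of the $t$-th probe of a station therefore synchronize only with letters of the $t$-th probes of its neighbors.

If at least one round was played, the leader's last letter is the $\mathtt i$ of a barrier. Its predecessor has then completed its word `io` of that barrier. Going backwards around the ring, so has every station. Hence all probes of the leader's rounds have been completed by all stations.

Restricting the run to one probe gives a complete execution of that probe, so Lemma 5 applies. Each selected increment or decrement had exactly one volunteer, each unselected one had none, and each selected zero test was correct. The selected transitions form a run of the machine. ∎

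### 5.2. Linear Systems

Over $\Sigma_{\mathrm{tok}}$, a sentence is *linear* in the sense of [1] if all its models are chains of stations. For deadlocks, we use a standard arithmetic form of counter machines, going back to Minsky [7] and Conway [8].

A *program* $R$ is a finite set of quadruples of positive integers. Write $x\to_R y$ if

$$(x,y)=(u+tu',\,v+tv')\quad\text{for some }(u,v,u',v')\in R\text{ and }t\in\mathbb N .$$

**Lemma 6.** *It is undecidable whether a given program satisfies $1\to_R^+2$.*

*Proof.* Take a two-counter machine with states $1,\dots,D$, initial state $1$ and final state $2$. Encode state $q$ and counters $c_1,c_2$ by $q+D(z-1)$, where $z=2^{c_1}3^{c_2}$.

For the counter associated with the prime $p\in\{2,3\}$, an increment relates $z=1+t$ to $z'=p+pt$. A decrement is the converse. A zero test relates $z=e+pt$ to itself, for $1\le e<p$. On codes, each transition is thus described by one or two quadruples of positive integers. The initial and final configurations with zero counters have codes $1$ and $2$. ∎

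For reachability, we use a theorem of Schmitz and Zetzsche [9]: coverability is undecidable for one-dimensional pushdown vector addition systems with resets. Equivalently, given a context-free language over $\{\mathrm{inc},\mathrm{dec},\mathrm{reset}\}$, it is undecidable whether one of its words can be executed on a counter that starts at zero and must remain nonnegative.

**Theorem 5.** *Over $\Sigma_{\mathrm{tok}}$:*

1. *deadlock is undecidable for a fixed tight linear sentence;*
2. *reachability of a single state is undecidable for linear sentences, with a fixed behavior map.*

*Proof.* (1) The sentence generates the chains consisting of a source, $n\ge1$ identical middle stations, a checker and a sink. Given a program $R$, define their behaviors as follows.

- The source performs one $\mathtt o$ and stops, in a state that we call *good*.
- A middle station chooses $(u,v,u',v')\in R$, performs $\mathtt i^u\mathtt o^v$, and then repeats $\mathtt i^{u'}\mathtt o^{v'}$. The state at the start of this loop is good.
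- The checker reaches its only good state by performing $\mathtt{ii}$. A further $\mathtt i$ takes it to an *alarm* state.
- The sink has one state, which is good and has a loop on $\mathtt i$.

Every other state of a middle station or of the checker also has an $\mathtt o$-transition to the alarm state. The alarm state is not good, and its only transition is a loop on $\mathtt o$.

A state thus enables $\mathtt o$ exactly when it is not good. Every good state, except that of the source, enables $\mathtt i$. If some station is not in a good state, the last such station can interact with its successor. So the deadlocks are exactly the markings in which all states are good.

In a run ending in such a marking, the links from the source to the checker fire $x_0,\dots,x_n$ times, where

$$1=x_0\to_R x_1\to_R\cdots\to_R x_n=2 .$$

Conversely, such a sequence gives a word for each station, ending in a good state, and neighboring words agree on the total for their link. Execute these words for as long as possible. As in Lemma 5, a station left waiting on $\mathtt i$ has a predecessor waiting on $\mathtt i$, and a station left waiting on $\mathtt o$ has a successor waiting on $\mathtt o$. Both are impossible in a finite chain. All words are therefore completed, and Lemma 6 gives undecidability.

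(2) Identify a chain with its word $u$ of initial states. Let $\mathrm{out}(u)\in\mathbb N\cup\{\infty\}$ be the supremum of the number of $\mathtt o$'s that its last station can perform if the environment accepts them all. For the empty chain, put $\mathrm{out}(\varepsilon)=0$. Since $u$ meets the next station in a single interaction,

$$\mathrm{out}(uq)=\sup\{\,\#_{\mathtt o}(\pi) : \pi\text{ is a path from }q\text{ with }\#_{\mathtt i}(\pi)\le \mathrm{out}(u)\,\}.\tag{†}$$

Start the chain with a station that performs one $\mathtt o$. Represent inc, dec and reset by stations following $\mathtt{ioo}(\mathtt{io})^\omega$, $\mathtt i(\mathtt{io})^\omega$ and $\mathtt{io}$, respectively. By (†), they map a value $t\ge1$ of $\mathrm{out}$ to $t+1$, $t-1$ and $1$, and they all map $0$ to $0$.

Thus $\mathrm{out}$ equals the counter plus one while the word is executable, and equals zero afterwards. End the chain with a station that reaches the target by one $\mathtt i$.

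Finally, a context-free language of such chains is generated by a linear sentence. Take a grammar in Chomsky normal form and use one binary predicate per nonterminal, with the two ends of its chain as parameters. The theorem of [9] gives undecidability. ∎

Point 2 uses context-free families of chains. For regular families, the link that closes the ring in Theorem 4 is essential.

**Proposition 1.** *Over $\Sigma_{\mathrm{tok}}$, reachability of a single state is decidable for chains whose words of initial states form a given regular language.*

*Proof.* Define $\mathrm{in}(v)$ symmetrically to $\mathrm{out}(u)$. In a chain $uqv$, the middle station can reach the target if and only if it has a path to it with at most $\mathrm{out}(u)$ letters $\mathtt i$ and at most $\mathrm{in}(v)$ letters $\mathtt o$. The path can be chosen simple. We enumerate these paths and the transitions of an automaton for the language. By symmetry, it remains to decide whether a regular language contains some $u$ with $\mathrm{out}(u)\ge t$, for a given $t$.

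Let $\delta_q(t)$ be the least number of $\mathtt i$'s on a path from $q$ with $t$ letters $\mathtt o$. By (†), $\mathrm{out}(uq)\ge t$ exactly when $\delta_q(t)$ is defined and $\mathrm{out}(u)\ge\delta_q(t)$.

Explore the automaton backwards from its final states, starting with demand $t$ and updating it by $\delta_q$. Accept on reaching an initial state with demand zero. If $\delta_q$ is defined on a demand, it is defined and no larger on all smaller demands. A state therefore needs to be revisited only with a strictly smaller demand, and the search terminates. ∎

### 5.3. Deadlocks with Two Synchronizing Ports

**Theorem 6.** *If $\Sigma$ is not flat, then deadlock is undecidable for a fixed tight sentence over $\Sigma$.*

*Proof.* Let $a\neq b$ be synchronizing ports of a type $\mathsf C$. For each $p\in\{a,b\}$, fix an interaction type of arity at least two and a position of it that carries $p$.

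A *$p$-plug* is a tuple of fresh components for the other positions. *Attaching* a component of type $\mathsf C$ to the plug adds the corresponding interaction. In a *one-shot* plug, each component can fire its port once. In a *permanent* plug, each can fire it forever.

For every sequence $1=x_0,x_1,\dots,x_n=2$ of positive integers, we build the following architecture.

- There are *hubs* $y_1,\dots,y_n$ of type $\mathsf C$. The hub $y_j$ is attached to $2x_{j-1}$ one-shot $a$-plugs and $2x_j$ one-shot $b$-plugs, which it shares with no other hub.
- There are two *watchers* $w,w'$ of type $\mathsf C$. The watcher $w$ is attached to all one-shot $a$-plugs and to a permanent $b$-plug, and follows $ab^\omega$. The watcher $w'$ is defined symmetrically.

Let $A(y,w)$ abbreviate a formula that creates two one-shot $a$-plugs attached to $y$ and $w$. Define $B(y,w')$ similarly for $b$. Let $\mathit{Hub}$ allocate a hub, and let $\mathit{Watch}$ allocate the watchers and their permanent plugs. These architectures are generated by the tight sentence $\exists y\,w\,w'.\ A(y,w)*S(y,w,w')$, with rules

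$$\begin{aligned}
S(y,w,w')&\leftarrow B(y,w')*B(y,w')*\mathit{Hub}(y)*\mathit{Watch}(w,w')\\
S(y,w,w')&\leftarrow \exists z.\ G(y,z,w,w')\\
G(y,z,w,w')&\leftarrow B(y,w')*A(z,w)*G(y,z,w,w')\\
G(y,z,w,w')&\leftarrow B(y,w')*A(z,w)*\mathit{Hub}(y)*S(z,w,w').
\end{aligned}$$

For $u,v\ge1$, put $g(u,v)=ab\,a^{2u-2}\,b^{2v-2}\,ab$. This word has $2u$ letters $a$ and $2v$ letters $b$. Every nonempty proper prefix has an odd number of at least one letter. Given a program $R$, a hub chooses $(u,v,u',v')\in R$ and follows $g(u,v)\,g(u',v')^\omega$. For positive $x,x'$, it can therefore perform exactly $2x$ letters $a$ and $2x'$ letters $b$ if and only if $x\to_R x'$.

Consider a reachable deadlock. Neither watcher has moved, since it could then interact with its permanent plug. Every one-shot plug has been used, since otherwise a watcher could move. So each hub has used all its plugs, and $x_{j-1}\to_R x_j$ for every $j$.

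Conversely, if these relations hold, each hub can use all its plugs while the watchers stay still. The result is a deadlock. Lemma 6 concludes the proof. ∎

### 5.4. Proof of Theorem 1

We start with the decidable cases. Point 1 is Corollary 1. Point 3 follows from Theorem 3, because bounded degree implies bounded fan-out. For point 2, layer a flat signature by choosing the synchronizing ports as service ports. Call ports then occur only in unary interactions. The fan-out is at most the number of interaction types, so Theorem 3 applies again.

The undecidable case of point 2 is Theorem 6.

Suppose finally that $\Sigma$ is not layered. By Lemma 2, it has an alternating cycle $a_1,b_1,\dots,a_\ell,b_\ell$. Consider a chain of stations, or a ring of stations whose length is a multiple of $\ell$.

Replace the $j$-th station by a component of the type that owns $a_j$ and $b_j$, with subscripts modulo $\ell$. It runs a separate copy of the station automaton, with $\mathtt i,\mathtt o$ renamed to $a_j,b_j$. Replace its outgoing link by an interaction with $b_j$ and $a_{j+1}$ at two different positions. Fill the other positions with fresh components that have a loop on every port. This translation preserves runs and deadlocks, and all degrees are at most two.

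Apply it to the chains of Theorem 5(1), and to those rings of Theorem 4 whose number of cells is a multiple of $\ell$. Restricting the rings loses nothing, because the simulation succeeds for every sufficiently large number of cells.

Each translated family is generated by a tight sentence whose predicates also record positions modulo $\ell$. These sentences depend only on $\Sigma$. The leader has a fixed position, so a single target state still suffices. This proves the undecidable cases of points 1 and 3. ∎

## 6. Related Work

The closest work is that of Bozga, Iosif and Sifakis [1], from which we take the model, the logic, rewriting trees and the two decision problems. They prove undecidability for one signature and over-approximate the reachable markings by trap and mutex invariants. Related sound methods have since been developed for regular transition systems [10, 11]. Our results determine the signatures for which an exact method exists. We are not aware of an earlier classification by signature.

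Undecidability for rings of finite-state processes is due to Suzuki [3]. Emerson and Namjoshi [2] obtain decidability with a single valueless token, and undecidability when it carries a bit. Aminof, Jacobs, Khalimov and Rubin [12] obtain undecidability when processes can distinguish the directions in which the token travels. The monograph [13] surveys these models. Representing counters by the states of many stations is a standard device in this literature. The new ingredient of Theorem 4 is the set of probes, which need neither values nor a choice of direction.

Censor-Hillel, Cohen, Gelles and Sela [14] showed that the order of content-free messages suffices for computation in 2-edge-connected networks. Their processes use asynchronous, bidirectional and distinguishable channels.

Other decidability results restrict the behaviors or the topologies. Bozga, Iosif, Sangnier and Villani [15] decide coverability for pebble-passing systems on networks generated by hyperedge-replacement grammars. Those systems have unboundedly many tokens, but processes of a prescribed simple form. Delpy, Muscholl and Sutre [16] study rendez-vous on trees, under a bound on the depth or on the number of phases. Corollary 1 allows arbitrary finite-state behaviors and arbitrary CL sentences.

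Layerings resemble the acyclic client-server discipline used to design deadlock-free systems [17], although a layered system may well deadlock. Lemma 3 is in the spirit of the characterizations of reachability by counting for acyclic and for communication-free Petri nets [18, 19]. The deadlock reductions use the arithmetic encodings of [7, 8]. Point 2 of Theorem 5 is a direct application of [9], and is not needed for Theorem 1.

## 7. Conclusions and Future Work

For reachability, signatures fall into two classes with nothing in between. Over a layered signature, witnesses have a computable length bound that is independent of the architecture. Over any other signature, the problem is undecidable on a fixed family of rings with passive attachments. For deadlocks of tight sentences, the same boundary holds under bounded degree, and only flat signatures remain decidable without that restriction.

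Several questions are left open. The bound in Theorem 2 comes from repeated use of the sunflower lemma, and we have not determined the complexity of the decidable cases. Our positive results for deadlock do not cover sentences that are not tight. For linear sentences, where every binary interaction type must appear on every link, Theorem 5 treats only the token signature. It would also be useful to know how the boundary moves when signatures contain broadcast connectors.

## References

[1] M. Bozga, R. Iosif, J. Sifakis, Verification of component-based systems with recursive architectures, arXiv:2112.08292 (2021).

[2] E. A. Emerson, K. S. Namjoshi, Reasoning about rings, in: POPL 1995, pp. 85–94.

[3] I. Suzuki, Proving properties of a ring of finite-state machines, Information Processing Letters 28 (1988) 213–214.

[4] J. W. Thatcher, J. B. Wright, Generalized finite automata theory with an application to a decision problem of second-order logic, Mathematical Systems Theory 2 (1968) 57–81.

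[5] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.

[6] R. J. Parikh, On context-free languages, Journal of the ACM 13 (1966) 570–581.

[7] M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[8] J. H. Conway, Unpredictable iterations, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, 1972, pp. 49–52.

[9] S. Schmitz, G. Zetzsche, Coverability is undecidable in one-dimensional pushdown vector addition systems with resets, in: Reachability Problems, 2019.

[10] J. Esparza, M. Raskin, C. Welzel, Regular model checking upside-down: an invariant-based approach, arXiv:2205.03060 (2022).

[11] P. Czerner, J. Esparza, V. Krasotin, C. Welzel-Mohr, Computing inductive invariants of regular abstraction frameworks, in: CONCUR 2024.

[12] B. Aminof, S. Jacobs, A. Khalimov, S. Rubin, Parameterized model checking of token-passing systems, in: VMCAI 2014.

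[13] R. Bloem, S. Jacobs, A. Khalimov, I. Konnov, S. Rubin, H. Veith, J. Widder, Decidability of Parameterized Verification, Morgan & Claypool, 2015.

[14] K. Censor-Hillel, S. Cohen, R. Gelles, G. Sela, Distributed computations in fully-defective networks, in: PODC 2022.

[15] M. Bozga, R. Iosif, A. Sangnier, N. Villani, Counting abstraction for the verification of structured parameterized networks, arXiv:2502.15391 (2025).

[16] R. Delpy, A. Muscholl, G. Sutre, On parameterized verification over tree topologies, arXiv:2606.27172 (2026).

[17] J. M. R. Martin, P. H. Welch, A design strategy for deadlock-free concurrent systems, Transputer Communications 3 (1997).

[18] T. Murata, Petri nets: properties, analysis and applications, Proceedings of the IEEE 77 (1989) 541–580.

[19] J. Esparza, Petri nets, commutative context-free grammars, and basic parallel processes, Fundamenta Informaticae 31 (1997) 13–25.
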